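# The Expressive Power of Asynchronous HyperLTL on Rich Computable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (AHLTL) compares traces of a system along a trajectory, which decides when each of them advances. Its model-checking problem was recently shown to be equivalent to truth in second-order arithmetic. This determines how hard the logic is, but not what it can express. Over arbitrary sets of traces, it does not even subsume HyperLTL.

We study AHLTL with fair trajectories on computable transition systems that are *rich*, i.e., have uncountably many traces up to stuttering. For every $k\ge3$, a stutter-invariant property of such systems is definable with $k$ quantifier blocks, the first one existential, if and only if it is $\Sigma^1_k$. The same holds for rich finite systems. One trajectory suffices, and no propositions are added to the system.

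Consequently, on rich computable systems without stuttering steps, AHLTL is as expressive as the fixed-point logic $H_\mu$ and subsumes generalized HyperLTL with stuttering and contexts. On these systems, it is strictly more expressive than HyperLTL with stuttering and than HyperLTL with contexts. We also show that neither richness nor computability can be dropped, and that the bound $k\ge 3$ is optimal.

## 1 Introduction

HyperLTL [8] specifies relations between executions of a system, but it reads all of them at the same speed. This is too rigid when executions differ in their number of internal steps, and several remedies have been proposed:

- AHLTL [2] quantifies a trajectory that schedules the traces. An extension allows nested trajectory quantifiers [14].
- HyperLTL$_S$ skips stuttering steps, and HyperLTL$_C$ freezes some traces while others advance [5].
- GHyLTL$_{S+C}$ [4] combines these two mechanisms with non-prenex trace quantification. It subsumes the first-order logic FO$[E,<]$ of [11].
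- $H_\mu$ [13] has fixed points and a separate next operator for each trace.

Which of these logics should one use, and what can be said in it? Bozzelli, Peron, and Sánchez [6] compared several of them over arbitrary sets of traces. In that setting, AHLTL looks weak: it is incomparable with HyperLTL and HyperLTL$_S$, and it is strictly weaker than $H_\mu$.

Complexity suggests otherwise. Regaud and Zimmermann showed that AHLTL model-checking is equivalent to truth in second-order arithmetic [20], just like GHyLTL$_{S+C}$ model-checking [21]. However, their lower bound uses a system built for the purpose, with propositions that encode sets, support multiplication, and reveal the trajectory. It does not tell us which properties of a *given* system can be specified.

**Our Contribution.** We answer this question for stutter-invariant properties of computable systems that are *rich*, i.e., have uncountably many traces up to stuttering. Computable systems include finite systems, pushdown systems, and programs over the integers. A system is rich if, for example, it can from some point on emit any infinite sequence of the words $ca$ and $cb$, with whatever delays.

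Our main result (Theorem 2) is the following, where the trajectory is fair and its quantifier counts as part of the prefix.

> For every $k\ge3$, a stutter-invariant property of rich computable systems is $\Sigma^1_k$ if and only if it is defined by an AHLTL sentence with at most $k$ quantifier blocks, the first one existential. The same holds for rich finite systems.

Thus, on these systems, AHLTL expresses *every* stutter-invariant property that can be defined in second-order arithmetic. Examples are common knowledge under asynchronous observations and $\omega$-regularity of the trace set up to stuttering. The correspondence holds level by level, as in the theorems of Fagin [9] and Stockmeyer [22] on the polynomial hierarchy. It also changes how the logics compare, see Table 1.

**Table 1.** Other logics compared with AHLTL. The middle column follows from [6], and the right one is Theorem 4.

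| Logic | Arbitrary sets of traces | Rich stutter-free computable systems |
|---|---|---|
| HyperLTL, HyperLTL$_S$ | incomparable | strictly weaker |
| HyperLTL$_C$ | not subsumed | strictly weaker |
| FO$[E,<]$, GHyLTL$_{S+C}$ | not subsumed | subsumed |
| $H_\mu$ | strictly stronger | equally expressive |

The proof has to overcome two obstacles. First, a formula must compute on traces it has no control over. Earlier simulations of counter machines, in AHLTL [6] and by two-tape Büchi automata [12], rely on specially encoded inputs. We instead store a number as the length of the longest common prefix of two suffixes of a trace. This works on every trace that is aperiodic once stuttering is removed.

Second, a single formula must turn the traces of *every* rich computable system into all subsets of $\mathbb N$. We construct such a decoding from an oracle. Then we let two traces of the system supply the oracle, using a coding theorem of Harrington and of Chong and Yu [7, 18]. Computability is essential here: using Ramsey theory, we show that AHLTL is not expressively complete on arbitrary rich systems.

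## 2 Preliminaries

Fix a finite set $\mathrm{AP}$ of at least two propositions, and let $\Sigma=2^{\mathrm{AP}}$. A *trace* is an element of $\Sigma^\omega$. We write $w|_j$ for the prefix of length $j$ of a word $w$. An infinite word is *aperiodic* if it is not of the form $uv^\omega$.

A *block* of a trace $\sigma$ is a maximal interval on which $\sigma$ is constant. The trace is *terminating* if it has finitely many blocks. The *reduced trace* $\hat\sigma$ lists the letters of the blocks, followed by $\bot^\omega$ if $\sigma$ is terminating. It is an infinite word over $\Sigma_\bot=\Sigma\cup\{\bot\}$. For a set $\mathcal L$ of traces, let $\hat{\mathcal L}=\{\hat\sigma\mid\sigma\in\mathcal L\}$.

A *system* $\mathcal T$ is a countable directed graph with a set of initial vertices and a labeling of the vertices by $\Sigma$. Infinite branching and dead ends are allowed. A *run* is an infinite path from an initial vertex. We write $\mathrm{Tr}(\mathcal T)$ for the set of label sequences of runs, and $\mathrm{Red}(\mathcal T)$ for the set of their reduced traces.

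- $\mathcal T$ is *rich* if $\mathrm{Red}(\mathcal T)$ is uncountable.
- $\mathcal T$ is *stutter-free* if all blocks of all its traces have length one.
- $\mathcal T$ and $\mathcal T'$ are *stutter-equivalent* if $\mathrm{Red}(\mathcal T)=\mathrm{Red}(\mathcal T')$.

A property is *stutter-invariant* if it does not distinguish stutter-equivalent systems.

The *computable* system $\mathcal T_e$ has the vertex set $\Sigma\times\mathbb N$, where $(a,i)$ is labeled by $a$. Its edges and initial vertices are enumerated by the $e$-th program. From a finite system, one can compute an index $e$ of a system with the same traces.

In examples, $a,b,c$ are distinct letters, and $h\colon\{0,1\}^\omega\to\Sigma^\omega$ replaces $0$ by $ca$ and $1$ by $cb$.

### 2.1 Asynchronous HyperLTL

An AHLTL sentence has the form $Q_1x_1\cdots Q_nx_n\,\mathsf E\,\psi$ or $Q_1x_1\cdots Q_nx_n\,\mathsf A\,\psi$ with $Q_i\in\{\exists,\forall\}$. Its *body* $\psi$ is an LTL formula over atoms $p_x$, where $p\in\mathrm{AP}$ and $x\in V=\{x_1,\dots,x_n\}$. We assume that every variable occurs in $\psi$. The two kinds of sentences form the fragments E-AHLTL and A-AHLTL.

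A *trajectory* is an infinite sequence $t$ of nonempty subsets of $V$. It is *fair* if every variable occurs in infinitely many $t(i)$. The pointer of $x$ at time $i$ is $|\{j<i\mid x\in t(j)\}|$. Given an assignment $\Pi\colon V\to\Sigma^\omega$, the letters under the pointers form an infinite word over $\Sigma^V$, on which $\psi$ is evaluated as in LTL.

The assignment satisfies $\mathsf E\psi$ if $\psi$ holds for some fair trajectory, and $\mathsf A\psi$ if it holds for all fair trajectories. Trace quantifiers range over a nonempty set $\mathcal L$ of traces, which for a system is $\mathrm{Tr}(\mathcal T)$. A sentence is negated by dualizing all quantifiers and negating the body.

Fairness is required in [6, 14], but not in the definition used in [20]. Without it, our main theorem holds for systems that have no terminating trace (Remark 1).

A sentence is a *$\Sigma_k$-sentence* if its quantifiers form $k$ alternating, possibly empty, blocks of which the first is existential. Here, $\mathsf E$ counts as existential and $\mathsf A$ as universal. The *$\Pi_k$-sentences* are defined dually. A sentence is *next-free* if it does not use $\mathbf X$.

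We use the abbreviations
$$\mathit{ch}_x=\bigvee_{p\in \mathrm{AP}}(p_x\leftrightarrow\neg\mathbf Xp_x),\qquad \mathit{eq}_{x,y}=\bigwedge_{p\in \mathrm{AP}}(p_x\leftrightarrow p_y).$$
We say that $x$ *changes* when $\mathit{ch}_x$ holds, i.e., when its pointer passes to the next block.

A *schedule* for $U\subseteq V$ is a finite or infinite sequence of nonempty subsets of $U$ in which each $x\in U$ occurs as often as $\Pi(x)$ has borders between blocks. A fair trajectory *induces* a schedule: list, in order, the nonempty sets of variables in $U$ that change at the same time.

**Lemma 1.** *Every schedule is induced by a fair trajectory. Every next-free sentence defines a stutter-invariant property.*

*Proof.* To realize the next set $M$ of a schedule, move the pointers of $M$ one by one to the ends of their blocks, and then move them together. In every step, also move all variables outside $U$ and all variables that have reached an infinite block. If the schedule ends, move all variables forever. Each variable in $U$ either changes infinitely often or reaches an infinite block, so this trajectory is fair.

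Two assignments with the same reduced traces have the same schedules for $V$. Trajectories inducing the same schedule on them yield words over $\Sigma^V$ that differ only by stuttering. Next-free LTL does not distinguish such words. ∎

Conversely, an LTL formula that does not distinguish words differing only by stuttering can effectively be made next-free, by the theorem of Peled and Wilke [19].

### 2.2 Arithmetic

We identify finite objects with numbers, and infinite words and functions with subsets of $\mathbb N$, by computable encodings. A relation is *arithmetical* (in a set $Z$) if it is definable in arithmetic with number quantifiers only (and the parameter $Z$). It is $\Sigma^1_k$ if it has a definition $\exists X_1\forall X_2\cdots QX_k\,\theta$ with $k$ alternating set quantifiers and arithmetical $\theta$. Complements of such relations are $\Pi^1_k$. A relation is *analytical* if it is $\Sigma^1_k$ for some $k$, i.e., if it is definable in second-order arithmetic.

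A property of rich computable systems is $\Sigma^1_k$ if there is a $\Sigma^1_k$ set $C\subseteq\mathbb N$ such that a rich $\mathcal T_e$ has the property exactly when $e\in C$. For rich finite systems, we use their explicit encodings instead of indices.

The class $\Sigma^1_1$ is effectively closed under $\wedge$, $\vee$, number quantifiers, and existential set quantifiers. Let $\mathrm{HYP}(p)$ contain the sets that are both $\Sigma^1_1$ and $\Pi^1_1$ in the parameters $p$, and let $\mathrm{HYP}$ be the version without parameters. These classes are closed under Turing reductions. We use four known results, of which the first three can be found in [17, Chapter 4].

- **(F1) Normal form.** Every $\Sigma^1_1$ relation $R$ on infinite words can effectively be written as $\exists f\in\mathbb N^\omega\,\forall j\ge1\ D(u_1|_j,\dots,u_n|_j,f|_j)$ with decidable $D$.
- **(F2) Restricted quantification.** If $B$ is arithmetical, then $\forall Y\in\mathrm{HYP}(p)\ B(Y,\dots)$ is a $\Sigma^1_1$ relation of $p$ and the remaining arguments. In particular, "$u\notin\mathrm{HYP}$" is $\Sigma^1_1$.
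- **(F3) Effective perfect set theorem.** A $\Sigma^1_1$ set of infinite words is uncountable if and only if it has a member outside $\mathrm{HYP}$.
- **(F4) Joint coding.** If $A$ is an uncountable $\Sigma^1_1$ set of infinite words and $Y\subseteq\mathbb N$ is arbitrary, then $Y\in\mathrm{HYP}(p,p')$ for some $p,p'\in A$.

Fact (F4) is a weak form of a theorem of Chong and Yu [7], which also appears in a 1975 manuscript of Harrington; see [18, Theorem 9.1].

## 3 Relations on Traces

This section shows that one existential trajectory can evaluate any $\Sigma^1_1$ relation on reduced traces. It only needs enough copies of one trace whose reduced trace is aperiodic.

**Theorem 1.** *Let $R\subseteq(\Sigma_\bot^\omega)^n$ be $\Sigma^1_1$, and let $\mathbf Q_1\mathbf Q_2$ be a quantifier prefix binding $x_1,\dots,x_n$. One can compute a next-free sentence*
$$\varphi=\mathbf Q_1\ \exists r\ \forall r_1\cdots\forall r_l\ \mathbf Q_2\ \mathsf E\,\psi$$
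*with the following property. If $\hat{\mathcal L}$ contains an aperiodic word, then $\mathcal L\models\varphi$ if and only if $\mathbf Q_1\mathbf Q_2\,R(x_1,\dots,x_n)$ holds with quantifiers ranging over $\hat{\mathcal L}$.*

We go through an automaton model. A *head automaton* has a finite set $H$ of heads, finitely many states, an initial state, accepting states, and a nonempty set of transitions $(q,\bar a,M,q')$ with $\bar a\in\Sigma^H$ and $M\subseteq H$. Its input is one reduced trace per head, and all heads start at position $0$.

The transition $(q,\bar a,M,q')$ is enabled in state $q$ if the heads read $\bar a$. It advances the heads in $M$ and enters $q'$. In particular, no transition is enabled once a head reads $\bot$. An infinite run is *accepting* if it visits accepting states infinitely often and every head visits all positions of its input that do not carry $\bot$. The automaton cannot test whether two heads are at the same position.

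**Lemma 2.** *For every $\Sigma^1_1$ relation $R\subseteq(\Sigma_\bot^\omega)^n$, one can compute a head automaton with $n$ input heads and some work heads such that, for all reduced traces $u_1,\dots,u_n,w$, it accepts $(u_1,\dots,u_n,w,\dots,w)$ if and only if $w$ is aperiodic and $R(u_1,\dots,u_n)$ holds.*

*Proof.* We first allow the automaton finitely many counters with zero tests instead of work heads. It can then store finite words and run decision procedures [16]. Let $D$ be given by (F1). In round $j=0,1,\dots$, the automaton does the following.

1. It extends its stored prefix of each $u_i$ by the letter under the $i$-th head, or by $\bot$ if that head has been *retired*.
2. It guesses $f(j)$, and blocks unless $D$ holds for the stored prefixes.
3. It either advances or retires each input head that is not yet retired. Retired heads never move again.
4. It increments a round counter and visits an accepting state.

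No other states are accepting. In an accepting run, no head steps onto $\bot$, and a head can only be retired on the last letter before $\bot$. Hence, the stored prefixes are correct, and the automaton accepts exactly when $R(u_1,\dots,u_n)$ holds.

It remains to replace the counters by heads on $w$. Let $\lambda(i,j)\in\mathbb N\cup\{\infty\}$ be the length of the longest common prefix of the suffixes of $w$ starting at $i$ and at $j$. We need two observations.

(a) If $w$ is not aperiodic, then it has finitely many suffixes. So $\lambda$ takes only finitely many values.

(b) If $w$ is aperiodic, then for all $v,N\in\mathbb N$ there are $i,j>N$ with $\lambda(i,j)=v$. Indeed, two distinct positions $i',j'>N$ start the same factor of length $v$. The value $v'=\lambda(i',j')\ge v$ is finite by aperiodicity, so we can add $v'-v$ to both positions.

Each counter gets two *banks*. A bank consists of a *front pair* and a *rear pair* of work heads.

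- A bank is *idle* if both pairs occupy the same pair of positions.
- A bank *holds* $v\in\mathbb N$ if its rear pair is at some $(i,j)$ with $\lambda(i,j)=v$ and its front pair is at $(i+v,j+v)$.

An idle bank can be *relocated*: advance the first heads of both pairs together by a guessed positive number of steps, and then do the same with the second heads. The bank remains idle.

We maintain the invariant that one bank $B$ holds the counter value $v$ and the other bank $B'$ is idle. The finite control remembers which is which. To establish the invariant for $v=0$, relocate $B$ and check that its two rear heads read different letters. The same comparison implements the zero test.

To add $d\in\{-1,0,1\}$, first relocate $B'$. Then run the rear pair of $B$ and the front pair of $B'$ in parallel, where a pair advances both its heads as long as they read equal letters. Block unless the second pair makes exactly $d$ more steps than the first, which the finite control can check. The rear pair of $B$ makes exactly $v$ steps, so $B$ is now idle. The check ensures that $B'$ holds $v+d$. Thus, the invariant holds with the roles exchanged.

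We update every counter in every simulated step, using $d=0$ if necessary, and intermediate states are not accepting. By the invariant, every accepting run simulates an accepting run with counters. Its round counter is unbounded, so $w$ is aperiodic by (a).

Conversely, if $w$ is aperiodic, then (b) provides the relocations needed to simulate any accepting run with counters. Every bank is relocated infinitely often, so every work head visits all positions. ∎

An LTL formula has no states, and we may not add propositions to encode them. Instead, we let the trajectory spell out the run.

**Lemma 3.** *For every head automaton $\mathcal A$ with heads $H$, one can compute a next-free body $\psi_{\mathcal A}$ over $H$ and a set $K$ of further variables such that the following holds for every assignment $\Pi$ with finite domain containing $H\cup K$. If $\Pi$ satisfies $\mathsf E\psi_{\mathcal A}$, then $\mathcal A$ accepts the reduced traces assigned to $H$. The converse holds if no trace assigned to $K$ is terminating.*

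*Proof.* Let $K$ consist of a clock variable $z$ and a variable $y_\delta$ for each transition $\delta$. Define
$$\mathit{take}_\delta=\mathit{ch}_z\wedge\mathit{ch}_{y_\delta}\wedge\bigwedge_{\delta'\ne\delta}\neg\mathit{ch}_{y_{\delta'}},\qquad \mathit{from}_q=(\neg\mathit{ch}_z)\ \mathbf U\bigvee_{\delta\text{ leaves }q}\mathit{take}_\delta .$$
For $\delta=(q,\bar a,M,q')$, let $\mathit{read}_{\bar a}$ be the propositional formula saying that the variables in $H$ read $\bar a$, and let
$$\mathit{step}_\delta=\mathit{read}_{\bar a}\wedge\bigwedge_{x\in M}\mathit{ch}_x\wedge\bigwedge_{x\in H\setminus M}\neg\mathit{ch}_x\wedge\mathbf X\,\mathit{from}_{q'} .$$
With $q_0$ the initial state, consider
$$\mathit{from}_{q_0}\ \wedge\ \mathbf G\bigwedge_\delta(\mathit{take}_\delta\to\mathit{step}_\delta)\ \wedge\ \mathbf G\Big(\neg\mathit{ch}_z\to\bigwedge_{x\in H}\neg\mathit{ch}_x\Big)\ \wedge\ \mathbf{GF}\bigvee_{\delta\text{ enters an accepting state}}\mathit{take}_\delta .$$

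This formula says exactly the following.

- The clock changes infinitely often, each time together with exactly one $y_\delta$.
- These transitions form a path from $q_0$ that visits accepting states infinitely often.
- At these times, the variables in $H$ read and change as $\delta$ prescribes. They change at no other time.

This description is unaffected by repeating letters of the word over $\Sigma^V$. So the formula has a next-free equivalent $\psi_{\mathcal A}$.

Suppose a fair trajectory satisfies it. Regard the number of the current block of $x\in H$ as the position of the head $x$. Then the transitions form a run of $\mathcal A$. By fairness, every block is visited, so the run is accepting.

Conversely, given an accepting run, replace each transition $\delta=(q,\bar a,M,q')$ by the two sets $M\cup\{z,y_\delta\}$ and $K\setminus\{z\}$. Every variable in $K$ occurs infinitely often, and every head occurs once per border between its blocks. So this is a schedule for $H\cup K$, and Lemma 1 yields the required trajectory. ∎

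*Proof of Theorem 1.* Consider
$$\mathit{diff}_{x,y}=(\mathit{ch}_x\leftrightarrow\mathit{ch}_y)\ \mathbf U\ \big(\neg\mathit{eq}_{x,y}\vee(\mathbf F\mathit{ch}_x\leftrightarrow\neg\mathbf F\mathit{ch}_y)\big).$$
If a fair trajectory satisfies it, then there is a $j$ such that both traces have a $j$-th block, and either these blocks carry different letters or exactly one of them is the last. Such a $j$ exists precisely when the reduced traces differ. Conversely, given $j$, a schedule that changes $x$ and $y$ together until they reach block $j$ makes the formula true. So $\mathsf E\,\mathit{diff}_{x,y}$ holds if and only if the reduced traces differ. The formula is unaffected by repeating letters, so we may again take it to be next-free.

Let $\mathcal A$ be the automaton of Lemma 2, with input heads $x_1,\dots,x_n$. Let $r_1,\dots,r_l$ list its work heads and the variables in $K$, and put
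$$\psi=\psi_{\mathcal A}\vee\bigvee_{i=1}^l\mathit{diff}_{r,r_i}.$$
The quantifier $\mathsf E$ distributes over disjunctions. Hence, if some $\hat r_i$ differs from $\hat r$, then $\mathsf E\psi$ holds regardless of $x_1,\dots,x_n$. Otherwise, by Lemmas 2 and 3, it holds exactly when $\hat r$ is aperiodic and $R(\hat x_1,\dots,\hat x_n)$ holds. Here, we use that a trace with an aperiodic reduced trace is not terminating.

The second case does occur, as one can choose $r_i=r$ for all $i$. Thus, $\forall r_1\cdots\forall r_l\,\mathbf Q_2\,\mathsf E\psi$ holds if and only if $\hat r$ is aperiodic and $\mathbf Q_2R$ holds over $\hat{\mathcal L}$. An aperiodic $\hat r$ exists by assumption. ∎

## 4 Properties of Systems

We now come to the main result.

**Theorem 2.** *Let $k\ge3$, and consider either the class of rich computable systems or the class of rich finite systems. For a property $P$ of systems in that class, the following are equivalent.*

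1. *$P$ is stutter-invariant and $\Sigma^1_k$.*
2. *$P$ is defined on the class by a next-free $\Sigma_k$-sentence.*
3. *$P$ is stutter-invariant and defined on the class by a $\Sigma_k$-sentence.*

*The translations are effective. The same holds for $\Pi^1_k$ and $\Pi_k$-sentences.*

To prove that (1) implies (2), we use trace quantifiers as set quantifiers. The sentence then guesses an index of the system it is evaluated on, verifies the guess, and checks the property on that index.

For an index $e$ and a finite sequence $\rho$ of vertices, let $L(e,\rho)$ be the set of reduced traces of the runs of $\mathcal T_e$ that extend $\rho$. Define
$$Z=\{(e,\rho)\mid L(e,\rho)\text{ is uncountable}\}.$$
So $\mathcal T_e$ is rich if and only if $(e,\varepsilon)\in Z$. The relation "$\xi$ is a run of $\mathcal T_e$ with reduced trace $u$" is arithmetical, so $L(e,\rho)$ is $\Sigma^1_1$, uniformly in $e$ and $\rho$. By (F3), $(e,\rho)\in Z$ if and only if $L(e,\rho)$ has a member outside $\mathrm{HYP}$. Hence, $Z$ is $\Sigma^1_1$ by (F2).

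**Lemma 4.** *There is a map $\mathit{dec}\colon\Sigma_\bot^\omega\to2^{\mathbb N}$ such that "$m\in\mathit{dec}(u)$" is arithmetical in $Z$ and $\mathit{dec}$ maps $\mathrm{Red}(\mathcal T)$ onto $2^{\mathbb N}$ for every rich computable system $\mathcal T$.*

*Proof.* We run the usual construction of a perfect subset for all systems at once, and keep the subsets disjoint. For every rich $\mathcal T_e$ and every $s\in\{0,1\}^*$, we define a finite path $\rho_{e,s}$ in stage $e+|s|$. Let $u_{e,s}$ be its label sequence with consecutive repetitions removed. We ensure that

- (i) $(e,\rho_{e,s})\in Z$,
- (ii) $\rho_{e,s0}$ and $\rho_{e,s1}$ properly extend $\rho_{e,s}$, and
- (iii) for distinct pairs $(e,s)$ and $(e',s')$ of the same stage, $u_{e,s}$ is not a prefix of $u_{e',s'}$.

A stage has finitely many pairs $(e,s)$. Each has to extend a path $\rho$ with $(e,\rho)\in Z$, namely that of its parent, or the empty path if $s=\varepsilon$.

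Remove from $L(e,\rho)$ all words containing $\bot$ and all sets $L(e,\rho')$ with $(e,\rho')\notin Z$. This removes countably many words, so uncountably many remain. Each of them comes from a run extending $\rho$ whose prefixes $\rho'$ all satisfy $(e,\rho')\in Z$. Choose one remaining word for each pair of the stage, all of them distinct. Sufficiently long prefixes of the corresponding runs satisfy (i)–(iii).

So suitable paths exist, and exhaustive search with oracle $Z$ finds some. Hence, $(e,s)\mapsto u_{e,s}$ is computable from $Z$.

Put $m\in\mathit{dec}(u)$ if there is an $e$ with $(e,\varepsilon)\in Z$ such that, for every $j>m$, some $u_{e,s}$ with $|s|=j$ and $s(m)=1$ is a prefix of $u$. This is arithmetical in $Z$.

Let $\mathcal T_e$ be rich and $X\subseteq\mathbb N$, viewed as a binary word. The paths $\rho_{e,X|_j}$ converge to a run, whose reduced trace $u$ extends every $u_{e,X|_j}$. Hence, $X\subseteq\mathit{dec}(u)$.

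Conversely, let $e'$ witness $m\in\mathit{dec}(u)$, and take $N>\max(e,e'+m)$. Some $u_{e',s}$ with $|s|=N-e'$ and $s(m)=1$ is a prefix of $u$, and so is $u_{e,X|_{N-e}}$. Both belong to stage $N$. By (iii), $e'=e$ and $s=X|_{N-e}$, so $m\in X$. Thus, $\mathit{dec}(u)=X$. ∎

Theorem 1 does not yet apply to this decoding, because it uses negative as well as positive information about $Z$. Two additional traces provide the negative information.

**Lemma 5.** *Let $R(\bar u)$ be arithmetical in $Z$. One can compute a $\Sigma^1_1$ relation $R^*(p,p',\bar u)$ such that:*

1. *For all $p,p'$, the relation $R^*(p,p',\cdot)$ either equals $R$ or holds for all $\bar u$.*
2. *For every rich computable system $\mathcal T$, it equals $R$ for some $p,p'\in\mathrm{Red}(\mathcal T)$.*

*Proof.* Write $m\in Z$ as $\exists Y\,B(Y,m)$ with arithmetical $B$, and let
$$\mathit{no}(p,p',m)\iff\forall Y\in\mathrm{HYP}(p,p')\ \neg B(Y,m).$$
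This relation is $\Sigma^1_1$ by (F2), and it holds whenever $m\notin Z$. Call $(p,p')$ *bad* if $\mathit{no}(p,p',m)$ holds for some $m\in Z$. Being bad is $\Sigma^1_1$ as well.

Let $R^W$ be the definition of $R$ with a set variable $W$ in place of $Z$. Let $R^*(p,p',\bar u)$ hold if $(p,p')$ is bad or
$$\exists W\ \Big[R^W(\bar u)\wedge\forall m\,\big((m\in W\wedge m\in Z)\vee(m\notin W\wedge\mathit{no}(p,p',m))\big)\Big].$$
This is $\Sigma^1_1$. If $(p,p')$ is not bad, then $\mathit{no}(p,p',\cdot)$ is the complement of $Z$. This forces $W=Z$, and proves the first claim.

For the second, choose for each $m\in Z$ a set $Y_m$ with $B(Y_m,m)$, and encode all of them in one set $Y$. As $\mathrm{Red}(\mathcal T)$ is uncountable and $\Sigma^1_1$, (F4) gives $p,p'\in\mathrm{Red}(\mathcal T)$ with $Y\in\mathrm{HYP}(p,p')$. Then every $Y_m$ is in $\mathrm{HYP}(p,p')$, so the pair is not bad. ∎

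**Lemma 6.** *Let $k\ge3$ and let $C\subseteq\mathbb N$ be $\Sigma^1_k$. One can compute a next-free $\Sigma_k$-sentence that a rich computable system satisfies if and only if it is stutter-equivalent to $\mathcal T_e$ for some $e\in C$.*

*Proof.* Write $e\in C$ as $\exists X_1\forall X_2\cdots QX_k\ \theta(e,X_1,\dots,X_k)$ with arithmetical $\theta$. Let $\mathit{num}(u)$ be the least element of $\mathit{dec}(u)$. Let $\mathit{seq}(u)$ be the infinite sequence of vertices whose graph is encoded by $\mathit{dec}(u)$. Both take a fixed default value where this is undefined.

Consider the statement
$$\Phi=\exists x_0\exists x_1\ \ \forall x_2\forall y\forall z\ \ \exists x_3\exists y'\exists z'\ \ \forall x_4\ \cdots\ Qx_k\ \ R,$$
where, with $e=\mathit{num}(x_0)$, the relation $R$ is the conjunction of the following conditions:

- $\theta(e,\mathit{dec}(x_1),\dots,\mathit{dec}(x_k))$ holds.
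- $\mathit{seq}(z')$ is a run of $\mathcal T_e$ with reduced trace $y$.
- If $\mathit{seq}(z)$ is a run of $\mathcal T_e$, then its reduced trace is $y'$.

The prefix has $k$ blocks, and $R$ is arithmetical in $Z$.

Evaluate $\Phi$ over $\mathrm{Red}(\mathcal T)$ for a rich computable $\mathcal T$. By Lemma 4, the maps $\mathit{dec}$, $\mathit{num}$, and $\mathit{seq}$ take all possible values on this set. The three conditions share only the variable $x_0$, so the other quantifiers distribute over them. They then say, respectively, that $e\in C$, that $\mathrm{Red}(\mathcal T)\subseteq\mathrm{Red}(\mathcal T_e)$, and that $\mathrm{Red}(\mathcal T_e)\subseteq\mathrm{Red}(\mathcal T)$. Thus, $\Phi$ expresses the required property.

Let $k$ be odd, so that the last block is existential. Split the prefix as $\mathbf Q_1\mathbf Q_2$ at a point where an existential block is followed by a universal one. By Lemma 5, $\Phi$ is equivalent over $\mathrm{Red}(\mathcal T)$ to $\mathbf Q_1\,\forall p\,\forall p'\,\mathbf Q_2\,R^*$. The set $\mathrm{Red}(\mathcal T)$ is uncountable, so it contains an aperiodic word. Theorem 1 therefore yields an equivalent next-free sentence
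$$\mathbf Q_1\ \exists r\ \forall r_1\cdots\forall r_l\ \forall p\,\forall p'\ \mathbf Q_2\ \mathsf E\,\psi,$$
which does not depend on $\mathcal T$. All new quantifiers join existing blocks, so it is a $\Sigma_k$-sentence.

If $k$ is even, then $k\ge4$. The prefix of $\neg\Phi$ ends with an existential block, and it contains an existential block followed by a universal one. Also, $\neg R$ is arithmetical in $Z$. So the same construction gives a next-free $\Pi_k$-sentence for $\neg\Phi$, which we negate. ∎

*Proof of Theorem 2.* For (1) ⇒ (2), apply Lemma 6 to a $\Sigma^1_k$ set $C$ defining $P$. For finite systems, first replace each encoding in $C$ by the corresponding index, which again gives a $\Sigma^1_k$ set. Richness and $P$ are both stutter-invariant, so the resulting sentence defines $P$. The implication (2) ⇒ (3) follows from Lemma 1.

For (3) ⇒ (1), we arithmetize the semantics, as in [20]. Replace each trace quantifier by a quantifier over runs of the given system, and the trajectory quantifier by a quantifier over fair trajectories. Being a run and being a fair trajectory are arithmetical. So is the truth of the body, as temporal operators only quantify positions. Hence, a $\Sigma_k$-sentence yields a $\Sigma^1_k$ definition.

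The statement for $\Pi^1_k$ follows by complementation. ∎

In particular, for $k\ge3$, the $\Sigma_k$- and $\Pi_k$-sentences differ in expressive power already on rich finite systems. To see this, take $C\in\Sigma^1_k\setminus\Pi^1_k$ and the property that the reduced traces are $h(\{0,1\}^\omega)\cup\{(ab)^m(ac)^\omega\}$ for some $m\in C$.

**Remark 1.** Suppose trajectories need not be fair. Then Lemma 6 and Theorem 2 still hold on rich systems without terminating traces, which include the rich stutter-free ones. Two simplifications are needed.

- In Lemma 2, never retire a head. Then every run with infinitely many accepting states moves all heads infinitely often, so Lemma 3 does not need fairness for this automaton.
- In $\mathit{diff}_{x,y}$, drop the disjunct that detects termination.

Next-free sentences remain stutter-invariant on these systems. Indeed, on any non-terminating traces, the sequences of change sets induced by trajectories are exactly the infinite sequences of nonempty subsets of $V$. The rest of the proof is unchanged.

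## 5 Limits

This section shows that the hypotheses of Theorem 2 are needed. Two of them are easy to justify.

**Remark 2.** Richness cannot be dropped. On a system with the single trace $(ab)^m(ac)^\omega$, all variables denote that trace, and the tuples of its suffixes form a finite graph. Evaluating a sentence thus amounts to LTL model-checking under fairness, which is decidable. So no sentence expresses on these systems that $m$ belongs to the halting problem.

**Remark 3.** The theorem fails for $k\in\{1,2\}$. Let
$$\mathcal L_m=h(\{0,1\}^\omega)\cup\{(ab)^\omega\}\cup\{(ab)^i(ac)^\omega\mid i\le m\}.$$
These sets and their union are trace sets of rich finite systems. The property "only finitely many reduced traces start with $a$" is stutter-invariant. It is also $\Pi^1_1$: it says that, for some $j$, among any $j$ runs starting with the label $a$, two have the same reduced trace.

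The property holds for every $\mathcal L_m$, but not for the union. Sentences with trace prefix $\forall^*\exists^*$ are preserved under unions of increasing chains, so no $\Pi_2$-sentence defines it.

Computability is more delicate. Let *Even* be the property that $\mathrm{Red}(\mathcal T)$ has a finite, even number of isolated elements. Here, an element is *isolated* if it has a prefix that no other element shares. This property is stutter-invariant and analytical, so AHLTL defines it on rich computable systems.

**Theorem 3.** *Let $\mathbf Q$ be a prefix of $n$ quantifiers, and let $S\subseteq(\Sigma^\omega)^n$ be $\Sigma^1_1$ or $\Pi^1_1$. There are two rich, stutter-free, finitely branching systems, exactly one of them satisfying Even, over whose trace sets $\mathbf Q\,S$ has the same truth value. If $S$ is arithmetical, these can be chosen so that their trace sets are also those of computable systems.*

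The relations defined by $\mathsf E\psi$ and $\mathsf A\psi$ are $\Sigma^1_1$ and $\Pi^1_1$, respectively. So no AHLTL sentence defines *Even* on all rich finitely branching systems.

We use a variant of Blass's partition theorem for perfect sets [3], which we prove because we need an effective version. For $\alpha_1,\dots,\alpha_n\in\{0,1\}^\omega$, let $\ell_0<\dots<\ell_{j-1}$ be the positions at which some two of these words differ for the first time. Note that $j<n$. The *signature* of the tuple is $(s_1,\dots,s_n)$ with $s_i=\alpha_i(\ell_0)\cdots\alpha_i(\ell_{j-1})$.

A *strong embedding of depth $n$* is a map $\iota\colon\{0,1\}^{\le n}\to\{0,1\}^*$ such that $|\iota(s)|$ depends only on $|s|$, and $\iota(sd)$ extends $\iota(s)d$ for each bit $d$. Strong embeddings of infinite depth have the domain $\{0,1\}^*$.

Milliken's theorem [15] states that, for every finite coloring of the strong embeddings of depth $n$, there is a strong embedding $\kappa$ of infinite depth such that all $\kappa\circ\iota$ have the same color. For fixed $n$ and an arithmetical coloring, $\kappa$ can be chosen arithmetical [1].

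**Lemma 7.** *Let $S\subseteq(\{0,1\}^\omega)^n$ be $\Sigma^1_1$ or $\Pi^1_1$. There is a continuous injection $g\colon\{0,1\}^\omega\to\{0,1\}^\omega$ such that the truth of $S(g(\alpha_1),\dots,g(\alpha_n))$ depends only on the signature of $(\alpha_1,\dots,\alpha_n)$. If $S$ is arithmetical, then $g$ can be chosen arithmetical.*

*Proof.* We first make $S$ depend on finite prefixes only. For each surjection $\pi\colon\{1,\dots,n\}\to\{1,\dots,m\}$, let $S_\pi$ contain the tuples $(\beta_1,\dots,\beta_m)$ with $S(\beta_{\pi(1)},\dots,\beta_{\pi(n)})$.

Like every $\Sigma^1_1$ or $\Pi^1_1$ set, $S_\pi$ has the Baire property [17]. So there are disjoint open sets $O_\pi^0,O_\pi^1$ with dense union, and dense open sets $W_{\pi,i}$ for $i\in\mathbb N$, such that a tuple in $O^d_\pi\cap\bigcap_iW_{\pi,i}$ belongs to $S_\pi$ if and only if $d=1$.

We represent open sets by lists of *boxes*, i.e., sets given by one finite prefix per coordinate. If $S$ is arithmetical, these lists can be chosen arithmetical, uniformly in $i$. This is the definability of Cohen forcing [10]: take the boxes that force the negation of the defining formula, that force the formula, and that decide the $i$-th numerical instance of a subformula, respectively.

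Choose finite words $v_s$ for $s\in\{0,1\}^*$, level by level, such that $v_{sd}$ extends $v_sd$. On level $\ell$, we require the following for all $\pi$ and all distinct $s_1,\dots,s_m\in\{0,1\}^\ell$: the box given by $v_{s_1},\dots,v_{s_m}$ lies in a listed box of $O^0_\pi$ or $O^1_\pi$, and in a listed box of each $W_{\pi,i}$ with $i\le\ell$. These are finitely many requirements. By density, each can be met by extending the words, and it then remains met.

Let $g_1(\alpha)$ be the limit of the words $v_{\alpha|_\ell}$. This is a continuous injection. The construction also provides a Boolean function $f$ on $n$-tuples of equally long words with the following property. If $s_1,\dots,s_n$ are equally long prefixes of $\alpha_1,\dots,\alpha_n$, and distinct $\alpha_i$ have distinct $s_i$, then
$$S(g_1(\alpha_1),\dots,g_1(\alpha_n))\iff f(s_1,\dots,s_n)=1.\tag{$*$}$$

Color a strong embedding $\iota$ of depth $n$ by the finite function $(s_1,\dots,s_n)\mapsto f(\iota(s_1),\dots,\iota(s_n))$, where the $s_i$ have a common length of at most $n$. Let $\kappa$ be given by Milliken's theorem. Extend it to infinite words by taking limits, and put $g=g_1\circ\kappa$. If $S$ is arithmetical, then so are $g_1$ and $f$, and hence we can choose $\kappa$ and $g$ arithmetical.

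Now take a tuple with positions $\ell_0<\dots<\ell_{j-1}$ and signature $(s_1,\dots,s_n)$. Choose any $\ell_j$ larger than these positions, and put $\iota(s_i|_q)=\alpha_i|_{\ell_q}$ for $q\le j$. This is well defined, because two words of the tuple that agree at $\ell_0,\dots,\ell_{q-1}$ cannot differ before $\ell_q$. Padding with zeros extends $\iota$ to a strong embedding of depth $n$.

The words $\kappa(\iota(s_i))$ are equally long prefixes of the words $\kappa(\alpha_i)$, and they are distinct for distinct $\alpha_i$. By $(*)$, the truth value of $S(g(\alpha_1),\dots,g(\alpha_n))$ is the value of the common color at $(s_1,\dots,s_n)$. ∎

*Proof of Theorem 3.* Apply Lemma 7 to the preimage of $S$ under $h$. Let $N=2^n$ and $\gamma_i=0^i10^\omega$. For $m\in\{N,N+1\}$, put
$$K_m=\{\gamma_i\mid i<m\}\cup0^{N+1}\{0,1\}^\omega,\qquad\mathcal M_m=h(g(K_m)).$$
The set $\mathcal M_m$ is homeomorphic to the compact set $K_m$. So it is closed, is uncountable, and has exactly $m$ isolated elements. Its nonempty prefixes, each labeled by its last letter, form a rich, stutter-free, finitely branching system with trace set $\mathcal M_m$.

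The word $\gamma_i$ has its only $1$ at position $i$. This is where it first differs from every later $\gamma_{i'}$ and from every word in $0^{N+1}\{0,1\}^\omega$. Hence, the signature of a tuple from $K_m$ is determined by three pieces of data: which coordinates are of the form $\gamma_i$, the relative order of their indices, and the words in the other coordinates.

Consider the $n$-round Ehrenfeucht–Fraïssé game on $K_N$ and $K_{N+1}$. Duplicator copies moves in $0^{N+1}\{0,1\}^\omega$. On the words $\gamma_i$, she follows her winning strategy for linear orders of sizes $2^n$ and $2^n+1$. The resulting tuples have the same signature, so their images under $h\circ g$ agree on $S$. Therefore, $\mathbf Q\,S$ has the same truth value over $\mathcal M_N$ and $\mathcal M_{N+1}$.

If $S$ is arithmetical, then so is $g$, and $\mathcal M_m$ is $\Sigma^1_1$. Every $\Sigma^1_1$ set of traces is the trace set of a computable system. Indeed, with $D$ as in (F1), take as vertices the pairs of equally long nonempty words that satisfy $D$, labeled by the last letter of the first word. The pairs of length one are initial, and edges extend both words by one symbol. ∎

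## 6 Other Logics

Finally, we derive the results in Table 1.

**Theorem 4.** *Let $\chi$ be a sentence of HyperLTL, HyperLTL$_S$, HyperLTL$_C$, FO$[E,<]$, GHyLTL$_{S+C}$, $H_\mu$, or AHLTL with or without nested trajectory quantifiers.*

1. *One can compute next-free sentences of E-AHLTL and of A-AHLTL that agree with $\chi$ on all rich stutter-free computable systems.*
2. *If $\chi$ is stutter-invariant on rich computable systems, one can compute such sentences that agree with $\chi$ on all rich computable systems.*

*Moreover, on rich stutter-free computable systems, E-AHLTL, A-AHLTL, and $H_\mu$ are equally expressive, and they are strictly more expressive than HyperLTL, HyperLTL$_S$, and HyperLTL$_C$.*

*Proof.* The semantics of each of these logics quantifies only over positions, traces, trajectories and, for the fixed points of $H_\mu$, sets of tuples of positions. Each such object is encoded by a number or a set of numbers. So $C=\{e\mid\mathcal T_e\models\chi\}$ is analytical, effectively in $\chi$.

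For the second claim, apply Lemma 6 to $C$ with a sufficiently large $k$. Odd $k$ gives an E-AHLTL sentence, and even $k$ gives an A-AHLTL sentence. For the first claim, restrict $C$ to indices of stutter-free systems. This set is still analytical, and two stutter-free systems are stutter-equivalent only if they have the same traces.

As $H_\mu$ subsumes AHLTL [6, Corollary 3.5], the equal expressiveness follows from the first claim.

Finally, a sentence of HyperLTL, HyperLTL$_S$, or HyperLTL$_C$ consists of trace quantifiers followed by a body whose semantics quantifies only over positions. That body defines an arithmetical relation. By Theorem 3, the sentence does not define *Even* on rich stutter-free computable systems. By Theorem 2, some AHLTL sentence does. ∎

## 7 Conclusion

On rich computable systems, next-free AHLTL with fair trajectories defines exactly the stutter-invariant properties that are definable in second-order arithmetic. From the third level on, its quantifier blocks match the levels of the analytical hierarchy. On these systems, the equivalence of decision problems found by Regaud and Zimmermann thus extends to an equivalence in expressive power. They also observed that further trajectory quantifiers do not make model-checking harder. By Theorem 4, they do not define any new stutter-invariant property of rich computable systems either.

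We leave two questions open. First, we have not characterized the definable properties of systems that are not rich. Second, our separation from HyperLTL$_S$ and HyperLTL$_C$ uses infinite systems, so it does not show whether these logics remain weaker than AHLTL on rich stutter-free finite systems.

## References

[1] P.-E. Anglès d'Auriac, P. A. Cholak, D. D. Dzhafarov, B. Monin, L. Patey. *Milliken's Tree Theorem and Its Applications: A Computability-Theoretic Perspective.* Memoirs of the AMS, 2024.

[2] J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A Temporal Logic for Asynchronous Hyperproperties. CAV 2021. arXiv:2104.14025.

[3] A. Blass. A Partition Theorem for Perfect Sets. *Proceedings of the AMS* 82, 1981.

[4] A. Bombardelli, L. Bozzelli, C. Sánchez, S. Tonetta. Unifying Asynchronous Logics for Hyperproperties. FSTTCS 2024. arXiv:2404.16778.

[5] L. Bozzelli, A. Peron, C. Sánchez. Asynchronous Extensions of HyperLTL. LICS 2021. arXiv:2104.12886.

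[6] L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and Decidability of Temporal Logics for Asynchronous Hyperproperties. CONCUR 2022. arXiv:2207.02956.

[7] C. T. Chong, L. Yu. Randomness in the Higher Setting. *Journal of Symbolic Logic* 80(4), 2015.

[8] M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal Logics for Hyperproperties. POST 2014.

[9] R. Fagin. Generalized First-Order Spectra and Polynomial-Time Recognizable Sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7, 1974.

[10] S. Feferman. Some Applications of the Notions of Forcing and Generic Sets. *Fundamenta Mathematicae* 56, 1965.

[11] B. Finkbeiner, M. Zimmermann. The First-Order Logic of Hyperproperties. STACS 2017.

[12] O. Finkel. On the Accepting Power of 2-Tape Büchi Automata. STACS 2006.

[13] J. O. Gutsfeld, M. Müller-Olm, C. Ohrem. Automata and Fixpoints for Asynchronous Hyperproperties. POPL 2021. arXiv:2010.11605.

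[14] T.-H. Hsu, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. Bounded Model Checking for Asynchronous Hyperproperties. TACAS 2023. arXiv:2301.07208.

[15] K. R. Milliken. A Ramsey Theorem for Trees. *Journal of Combinatorial Theory, Series A* 26, 1979.

[16] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[17] Y. N. Moschovakis. *Descriptive Set Theory.* Second edition, AMS, 2009.

[18] A. Nies (editor). Logic Blog 2019, Section 9, by L. Yu. arXiv:2003.03361.

[19] D. Peled, T. Wilke. Stutter-Invariant Temporal Properties Are Expressible Without the Next-Time Operator. *Information Processing Letters* 63(5), 1997.

[20] G. Regaud, M. Zimmermann. The Complexity of Asynchronous HyperLTL. GandALF 2026. arXiv:2606.06091.

[21] G. Regaud, M. Zimmermann. The Complexity of Generalized HyperLTL with Stuttering and Contexts. arXiv:2504.08509.

[22] L. J. Stockmeyer. The Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1), 1976.
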